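# A DICHOTOMY FOR LABEL-INDEPENDENT SPLIT CANDIDATES IN KERNEL DENSITY DECISION TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel density decision trees (KDDTs) can be split exactly because, for a piecewise-constant kernel, an optimal threshold is always among linearly many candidates that do not depend on the labels. The paper that introduced them leaves open whether other piecewise-polynomial kernels have such a property. We determine every kernel that has it, among shift-invariant kernels whose distribution function is $C^2$ off a finite set with second derivative vanishing at infinity. At the root of the tree there are only two cases. If the distribution function is piecewise harmonic for a Lévy process, then $O(n)$ candidates suffice for $n$ samples and every concave loss. Otherwise, exact splitting by entropy, Gini impurity or squared error needs $2^{\Omega(n)}$ label-independent candidates in the worst case. The first case includes all mixtures of one-sided exponential kernels, but its only symmetric or piecewise-polynomial members are piecewise constant. The Gaussian and Epanechnikov kernels need $\Theta(2^n)$ candidates. For regression with a piecewise-polynomial kernel that is not piecewise constant, guaranteeing a fraction $1-\varepsilon$ of the best gain takes $\Theta(n/\sqrt\varepsilon)$ such candidates.

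## 1 INTRODUCTION

A crisp decision tree finds its best threshold by trying one value between each pair of neighboring samples. In a fuzzy decision tree (FDT) the gain varies continuously with the threshold, so it is not clear that any short list of values is enough. The paper *Kernel Density Decision Trees* (Anonymous, Theorem 1) gives such a list for piecewise-constant kernels: the points where the kernel of some sample changes value. We call this result the *changepoint theorem*. Its candidates depend only on the feature values, and they work for all labels.

The price is a restrictive choice of kernel. That paper's discussion raises the possibility of an analogous theorem for some class of piecewise-polynomial kernels. Its proof uses the fact that memberships move along a straight line between changepoints, but this does not show that straightness is necessary. Nor does it exclude other candidates, such as midpoints, quantiles, or points computed from the whole sample.

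We find exactly how far the changepoint theorem extends, for shift-invariant kernels satisfying the mild regularity condition of Section 3. Straightness turns out not to be necessary. The theorem is the maximum principle for Brownian motion, whose harmonic functions are the linear ones, and other Lévy processes give other kernels. For instance, with the kernel $(1+x)^{-2}$ on $x>0$, an optimal root threshold is always a sample value. Conversely, a Lévy process can be recovered from any such kernel that admits subexponentially many candidates.

Our contributions, for kernels of this kind, are:

- A dichotomy: the worst-case number of label-independent candidates needed at the root is either $O(n)$ or $2^{\Omega(n)}$, with an explicit description of the kernels in the first class.
- A negative answer, for label-independent candidates, to the question about piecewise-polynomial kernels.
- A characterization of the kernels whose changepoints suffice at every node of a KDDT.
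- Tight bounds of $\Theta(2^n)$ for continuous symmetric log-concave kernels, and of $\Theta(n/\sqrt\varepsilon)$ for approximate regression splits with piecewise-polynomial kernels that are not piecewise constant.

## 2 RELATED WORK

Using concavity of the loss to discard thresholds is classical for crisp trees (Fayyad & Irani, 1992). For data given as densities, Tsang et al. (2011) prune intervals of thresholds and observe that endpoints suffice for uniform densities. The changepoint theorem covers all piecewise-constant kernels, and KDDTs are developed further by Good et al. (2023) and Good (2024). We know of no earlier converse to these sufficient conditions, and of no superlinear lower bound on the number of candidates.

Our analysis borrows from potential theory. Courrège (1965) showed that operators obeying the positive maximum principle have Lévy form; see Alibaud et al. (2020) for the translation-invariant case. Our Lemma 1 is the standard strong maximum principle for these operators. Lemma 2 is in the spirit of Courrège's theorem, except that we start from a single function and must produce the operator. The kernels we obtain are built from scale functions of Lévy processes with one-sided jumps, and our examples use a result of Kyprianou & Rivero (2008). The upper bound in Theorem 5 uses the classical approximation of a convex arc to accuracy $\varepsilon$ by $O(\varepsilon^{-1/2})$ chords.

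## 3 METHODS

A kernel is a probability density $f$ on $\mathbb R$, with distribution function $F$. It is *regular*, with finite nonempty *break set* $B$, if $F$ is $C^2$ on $\mathbb R\setminus B$ and $F''(x)\to0$ as $|x|\to\infty$. We take $f=F'$ off $B$. Taylor's formula shows that $f(x)\to0$ as well. The kernel may be discontinuous or unbounded at points of $B$. "Piecewise" always refers to finitely many pieces.

Fix one feature, with sample values $x_1,\dots,x_n$. The *knots* are the points $x_i+b$ with $b\in B$. Sample $i$ has a label $Y_i$, possibly a vector, and a weight $w_i>0$. A threshold $t$ sends the fraction $u_i(t)=F(t-x_i)$ of that weight to the left child. For a concave loss $L$, the gain is

$$g(t)=L(v)-\frac{w_L}{w}L(v_L)-\frac{w_R}{w}L(v_R).$$

Here $w,w_L,w_R$ are the total weights of the parent and children, and $v,v_L,v_R$ are their weighted mean labels. An empty child contributes zero. This describes the root of a KDDT, and every node of an FDT whose memberships multiply along paths. Section 3.3 treats deeper KDDT nodes.

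For the lower bounds on exact splitting we use unit weights, labels $y\in\{0,1\}^n$, and a *standard loss*. This means that $L$ is continuous on $[0,1]$ and smooth on $(0,1)$, with $L''<0$. Entropy, Gini impurity and squared error, $L(v)=-v^2$, are standard. The gain $g_y$ is then continuous, nonnegative and zero at $\pm\infty$, so it has a maximizer.

A *candidate set* for $x=(x_1,\dots,x_n)$ is a set containing a maximizer of $g_y$ for every $y\in\{0,1\}^n$. It may depend in any way on $x$, $f$ and $L$. Let $N(n)$ be the maximum over $x$ of the least size of a candidate set. Trivially $N(n)\le2^n$.

### 3.1 THE DICHOTOMY

Put $\omega(t)=\min(t^2,1)$ and $\chi(t)=\max(-1,\min(t,1))$. A *Lévy operator* is

$$\mathcal A\varphi(x)=\sigma\varphi''(x)+\gamma\varphi'(x)+\int\big[\varphi(x+t)-\varphi(x)-\varphi'(x)\chi(t)\big]\,\nu(dt),\tag{1}$$

where $\sigma\ge0$, $\gamma\in\mathbb R$, and $\nu$ is a nonnegative measure on $\mathbb R\setminus\{0\}$ with $\int\omega\,d\nu<\infty$. We require that $\sigma$ and $\nu$ are not both zero. These are the generators of nondeterministic Lévy processes. The expression makes sense whenever $\varphi$ is bounded, continuous, and $C^2$ near $x$.

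Call $f$ a *Lévy kernel* if $\mathcal AF=0$ on $\mathbb R\setminus B$ for some Lévy operator $\mathcal A$.

**Theorem 1.** *Let $f$ be a regular kernel.*

*(a) If $f$ is a Lévy kernel, then for all samples, labels, weights and concave losses, some knot maximizes the gain. In particular, $N(n)\le|B|n$.*

*(b) Otherwise there is $\beta>0$, depending only on $f$, such that $N(n)=\Omega(2^{\beta n})$ for every standard loss.*

The proof is in Appendix A. The choice $\mathcal A\varphi=\varphi''$ gives the changepoint theorem for shift-invariant kernels. Since $N(n)$ does not involve $B$, being a Lévy kernel does not depend on the break set chosen. If the knots can fail, no subexponential number of further candidates repairs them.

### 3.2 THE LÉVY KERNELS

A *tilted step function* equals $c_Ie^{\lambda x}$ on each component $I$ of $\mathbb R\setminus B$, with the same $\lambda$ for all components. Write $\tilde f(\theta)=\int e^{-\theta x}f(x)\,dx$. Reflection preserves the class of Lévy kernels, so the first two parts of the next theorem describe the whole class.

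**Theorem 2.** *Let $f$ be a regular kernel.*

*(a) If $f$ is a Lévy kernel, it vanishes on a half-line.*

*(b) Suppose $f$ vanishes on a left half-line. Then it is a Lévy kernel if and only if*

$$\psi(\theta)\tilde f(\theta)=\theta\sum_{b\in B}c_be^{-\theta b}\qquad(\theta>0)\tag{2}$$

*for some real $c_b$ and some*

$$\psi(\theta)=\sigma\theta^2+\gamma\theta+\int\big(e^{\theta t}-1-\theta\chi(t)\big)\,\nu(dt),\tag{3}$$

*where $(\sigma,\gamma,\nu)$ is as in (1) and $\nu$ is carried by $(-\infty,0)$.*

*(c) Tilted step functions are Lévy kernels, and every compactly supported Lévy kernel is one. A symmetric or piecewise-polynomial Lévy kernel is piecewise constant.*

*(d) Every mixture of the densities $\lambda e^{-\lambda x}\mathbf 1_{x>0}$, $\lambda>0$, is a Lévy kernel with $B=\{0\}$.*

The proof is in Appendix B. The function with Laplace transform $1/\psi$ is known as a scale function, so (2) expresses $F$ as a finite combination of translates of one.

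### 3.3 DEEPER NODES

Below the root, a KDDT restricts the feature to a cell $(\ell,\ell']$. For $t$ in the cell, sample $i$ sends mass $w_i[F(t-x_i)-F(\ell-x_i)]$ to the left and $w_i[F(\ell'-x_i)-F(t-x_i)]$ to the right. Fewer kernels survive this restriction.

**Theorem 3.** *Let $f$ be a regular kernel. If $f$ is a tilted step function, then at every KDDT node with positive best gain, a knot is optimal. Otherwise there is a dataset with two samples and one feature on which the greedy KDDT splits at a non-knot at depth at most $2|B|$. Here the loss is any standard loss, ties are broken arbitrarily, and growth stops only at zero gain.*

The proof is also in Appendix B. The positive half is essentially the changepoint theorem after the substitution $t\mapsto e^{\lambda t}$.

### 3.4 TIGHT BOUNDS

For the usual continuous kernels, the trivial upper bound has the right order.

**Theorem 4.** *If a regular kernel is continuous, symmetric and log-concave, then $N(n)=\Theta(2^n)$ for every standard loss.*

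The optimal thresholds in our exponential constructions lie very close together, so it is natural to allow a tolerance. Consider squared error with unit weights and real targets $y\in\mathbb R^n$. Let $N_\varepsilon(n)$ be the maximum over $x$ of the least size of a set $C$ with $\max_Cg_y\ge(1-\varepsilon)\max_{\mathbb R}g_y$ for every $y$.

**Theorem 5.** *Let $f$ be piecewise polynomial and not piecewise constant. For all sufficiently large $n$ and sufficiently small $\varepsilon>0$,*

$$N_\varepsilon(n)=\Theta(n/\sqrt\varepsilon).$$

*The implied constants and both cutoffs depend only on $f$.*

For a piecewise-constant kernel, by contrast, $N_\varepsilon(n)\le|B|n$ even at $\varepsilon=0$. Theorems 4 and 5 are proven in Appendices C and D.

## 4 EXAMPLES

| kernel | $N(n)$ | knots suffice at all KDDT nodes |
|---|---|---|
| box, histogram, one-sided exponential | $O(n)$ | yes |
| Lomax, gamma with shape below 1 | at most $n$ | no |
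| Cauchy, truncated Gaussian | $2^{\Theta(n)}$ | no |
| piecewise polynomial, not piecewise constant | $2^{\Theta(n)}$ | no |
| Gaussian, logistic, Laplace, triangular, Epanechnikov | $\Theta(2^n)$ | no |

Table 1: Consequences of Theorems 1–4. The kernels in the second row are mixtures of exponentials.

One Lévy kernel with $\nu\ne0$ can be checked by hand. Let $f(x)=\frac34(e^{-x}+e^{-3x})$ for $x>0$, and $f(x)=0$ otherwise. For $x>0$, both $f'(x)+2f(x)$ and $\int_0^\infty f(x-s)e^{-2s}ds$ equal $\frac34(e^{-x}-e^{-3x})$. Integration by parts gives

$$F''(x)+2F'(x)+\int_0^\infty[F(x-s)-F(x)]\,2e^{-2s}\,ds=0\qquad(x\ne0).$$

## 5 DISCUSSION

Among regular, shift-invariant, symmetric kernels, the changepoint theorem cannot be extended at all, even if one allows any subexponential number of label-independent candidates. Among one-sided kernels it extends to an infinite-dimensional family, which may suit one-sided errors such as delays. That extension holds at every node of an ordinary FDT. In a KDDT it holds at every node only for tilted step functions.

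Our lower bounds count candidates chosen without the labels, and they are not bounds on running time. For a piecewise-polynomial kernel with Gini impurity or squared error, the gain is rational between knots. One can therefore maximize it by solving a label-dependent polynomial equation on each interval. Our results show that exact splitting must use the labels in some such way to generate a short list. We do not classify kernels whose shape varies between samples, or kernels with infinitely many breaks.

## REFERENCES

N. Alibaud, F. del Teso, J. Endal, and E. R. Jakobsen. The Liouville theorem and linear operators satisfying the maximum principle. *Journal de Mathématiques Pures et Appliquées*, 142:229–242, 2020.

Anonymous. Kernel density decision trees. Manuscript submitted for double-blind review.

P. Courrège. Sur la forme intégro-différentielle des opérateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum. *Séminaire Brelot–Choquet–Deny*, 10(1), 1965.

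U. M. Fayyad and K. B. Irani. On the handling of continuous-valued attributes in decision tree generation. *Machine Learning*, 8:87–102, 1992.

J. H. Good. *Trustworthy Learning using Uncertain Interpretation of Data*. PhD thesis, Carnegie Mellon University, 2024.

J. H. Good, T. Kovach, K. Miller, and A. Dubrawski. Feature learning for interpretable, performant decision trees. In *NeurIPS*, 2023.

A. E. Kyprianou and V. Rivero. Special, conjugate and complete scale functions for spectrally negative Lévy processes. *Electronic Journal of Probability*, 13, 2008. arXiv:0712.3588.

S. Tsang, B. Kao, K. Y. Yip, W.-S. Ho, and S. D. Lee. Decision trees for uncertain data. *IEEE Transactions on Knowledge and Data Engineering*, 23(1):64–78, 2011.

## A PROOF OF THE DICHOTOMY

### A.1 KNOTS SUFFICE FOR LÉVY KERNELS

**Lemma 1.** *For a Lévy kernel, every vector $u(t)=(F(t-x_i))_{i\le n}$ lies in the convex hull of $\mathbf 0$, $\mathbf 1$ and the vectors $u(c)$ with $c$ a knot.*

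*Proof.* Suppose not. A separating hyperplane gives a function $D(t)=\sum_ia_iF(t-x_i)$ whose supremum exceeds its values at all knots and its limits at $\pm\infty$. Its set $M$ of maximizers is nonempty, compact and free of knots. For $t\in M$ we have $D'(t)=0$, so

$$0=\mathcal AD(t)=\sigma D''(t)+\int[D(t+s)-D(t)]\,\nu(ds).$$

Both terms are nonpositive, so both vanish.

At $t=\max M$ the integrand is strictly negative for all $s>0$, so $\nu((0,\infty))=0$. Taking $t=\min M$ gives $\nu((-\infty,0))=0$. Hence $\sigma>0$, and $\sigma D''+\gamma D'=0$ near each $t\in M$. Since $D'(t)=0$, the function $D$ is constant near $t$. Thus $M$ is open as well as compact and nonempty, which is impossible. ∎

The map $(s,w)\mapsto wL(s/w)$, extended by zero at the origin, is concave. Each child's weight and label sum are affine in $u$. The gain is therefore a convex function of $u\in[0,1]^n$. It is nonnegative and vanishes at $\mathbf 0$ and $\mathbf 1$, so Lemma 1 proves Theorem 1(a).

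### A.2 EVERY OTHER KERNEL HAS A PEAK

Let $\mathcal D$ be the vector space of finite sums $D(t)=\sum_ja_jF(t-z_j)$ with $\sum_ja_j=0$ and $-z_j\notin B$ for all $j$. Each such function is continuous, vanishes at $\pm\infty$, and is $C^2$ near $0$. Call $D\in\mathcal D$ a *peak* if $D''(0)<0$ and $|D(t)|<D(0)$ for all $t\ne0$.

**Lemma 2.** *A regular kernel with no peak is a Lévy kernel.*

*Proof.* Let $K=[-\infty,\infty]$ and $\mathcal D_0=\{D\in\mathcal D:D'(0)=0\}$. For $D\in\mathcal D_0$, put

$$P_D(t)=\frac{D(0)-D(t)}{\omega(t)},\qquad S_D(t)=D(0)+D(t).$$

Both extend continuously to $K$. We have $P_D(0)=-D''(0)/2$, and both functions equal $D(0)$ at $\pm\infty$.

If both are strictly positive on $K$, then $D$ is a peak. So the linear subspace $\{(P_D,S_D):D\in\mathcal D_0\}$ of $C(K)\times C(K)$ misses the open convex cone of strictly positive pairs. The Hahn–Banach and Riesz theorems give finite nonnegative measures $m_1,m_2$ on $K$, not both zero, with

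$$\int P_D\,dm_1+\int S_D\,dm_2=0\qquad(D\in\mathcal D_0).\tag{4}$$

Set $\sigma=m_1(\{0\})/2$, and $\nu=m_1/\omega$ on $\mathbb R\setminus\{0\}$. Let $\mu$ be the restriction of $m_2$ to $\mathbb R$, and let $\kappa=(m_1+m_2)(\{-\infty,\infty\})$. By (4), the linear functional

$$\Lambda D=\sigma D''(0)+\int[D(t)-D(0)-D'(0)\chi(t)]\,\nu(dt)-\int[D(0)+D(t)]\,\mu(dt)-\kappa D(0)$$

on $\mathcal D$ vanishes on $\mathcal D_0$. Hence $\Lambda D=-\gamma D'(0)$ for some real $\gamma$. Define $\mathcal A$ by (1) with these coefficients.

Taking $D=F(x+\cdot)-F(x'+\cdot)$ with $x,x'\notin B$ shows that

$$\mathcal AF(x)-\int[F(x)+F(x+t)]\,\mu(dt)-\kappa F(x)\tag{5}$$

is constant on $\mathbb R\setminus B$.

As $|x|\to\infty$, the integrand in $\mathcal AF(x)$ tends to zero and is bounded by a fixed multiple of $\omega$. So $\mathcal AF(x)\to0$ by dominated convergence. The expression (5) therefore tends to $0$ at $-\infty$ and to $-2\mu(\mathbb R)-\kappa$ at $+\infty$. It follows that $\mu=0$, $\kappa=0$, and $\mathcal AF=0$ off $B$.

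Finally, $m_2=0$, so $m_1$ is nonzero and carried by $\mathbb R$. Thus $\sigma$ and $\nu$ are not both zero. ∎

### A.3 FROM A PEAK TO A DESIGN

Let $Q\ge0$ be continuous and zero at $\pm\infty$. It has a *sharp maximum* at $\tau$ if $\tau$ is its only maximizer, $Q$ is $C^2$ near $\tau$, and $Q''(\tau)<0$. We use the following fact several times.

**Stability.** Suppose a continuous function is close enough to such a $Q$, uniformly on $\mathbb R$ and in $C^2$ on a fixed neighborhood of $\tau$. Then it has a unique maximizer, which is close to $\tau$, and its second derivative there is negative. Indeed, on a small closed interval around $\tau$ we have $Q''<0$, and outside that interval $Q$ is bounded away from $Q(\tau)$.

A *design* consists of sites $z_1,\dots,z_k$, weights $\pi_j>0$ summing to one, and coefficients $a_j$ summing to zero. Put

$$W(t)=\sum_j\pi_jF(t-z_j),\quad V=W(1-W),\quad D(t)=\sum_ja_jF(t-z_j),\quad Q=D^2/V,$$

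with $Q=0$ where $V=0$. Since also $D(t)=-\sum_ja_j(1-F(t-z_j))$,

$$|D|\le C\min(W,1-W)\le2CV,\qquad C=\max_j|a_j|/\pi_j.\tag{6}$$

In particular $Q\le2C|D|$, so $Q$ is continuous and vanishes at $\pm\infty$.

The design is *sharp* if $Q$ has a sharp maximum at a point $\tau$ with $\tau-z_j\notin B$ for all $j$. Site $j$ is then *sensitive* if

$$\Delta_j:=\frac{d}{dt}\,\frac{f(t-z_j)D(t)}{V(t)}\bigg|_{t=\tau}\ne0.$$

**Lemma 3.** *If a peak exists, there is a sharp design with a sensitive site.*

*Proof.* Use the sites and coefficients of a peak $D$, and give these sites equal weights of total $\alpha$. Add sites $\pm R$, each with weight $(1-\alpha)/2$ and coefficient zero. Let $W_\alpha$ be $W$ with the contribution of the two new sites replaced by the constant $(1-\alpha)/2$. Put $Q_\alpha=D^2/(W_\alpha(1-W_\alpha))$.

Fix $\alpha$ and let $R\to\infty$. Then $W-W_\alpha\to0$ uniformly on $|t|\le R/2$, and in $C^2$ near $0$. On $|t|\ge R/2$, both $Q$ and $Q_\alpha$ tend uniformly to zero; for $Q$ this follows from (6), whose constant does not depend on $R$. Next, as $\alpha\to0$, we have $W_\alpha\to1/2$ uniformly and in $C^2$ near $0$.

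So for small $\alpha$ and then large $R$, the function $Q$ is as close as we wish to $4D^2$, uniformly and in $C^2$ near $0$. By stability the design is sharp, with $\tau$ close to $0$. Moreover, $\sum_ja_j\Delta_j=(D'D/V)'(\tau)$ is close to $4D(0)D''(0)<0$. Hence some $\Delta_j$ is nonzero. ∎

### A.4 COUNTING OPTIMAL THRESHOLDS

**Lemma 4.** *If the sensitive sites of a sharp design have total weight $\beta$, then $N(n)=\Omega(2^{\beta n})$ for every standard loss.*

*Proof.* We cluster the samples at the sites, find many labelings whose optimum is near $\tau$, and separate these optima by moving the samples slightly.

*Labelings.* Let $x^0$ place $n_j=\pi_jn+O(1)$ samples at $z_j$. Fix a small $\eta>0$. Call $y$ *admissible* if, at each site $j$, its number of ones is within $\eta\sqrt n$ of $n_j/2+a_j\sqrt n$. By the central limit theorem there are $\Omega(2^n)$ admissible labelings. Their mean label is $\bar y=1/2+O(n^{-1/2})$. All estimates below are uniform over admissible $y$.

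*The gain.* Put $h=n^{-1/2}$. For any sample positions $x$, let

$$W_x(t)=\frac1n\sum_iF(t-x_i),\qquad E(t)=h\sum_i(y_i-\bar y)F(t-x_i).$$

The children have means $\bar y+hE/W_x$ and $\bar y-hE/(1-W_x)$. Taylor's formula gives

$$L(v+s)=L(v)+sL'(v)-s^2\rho(v,s),$$

where $\rho$ is smooth near $(1/2,0)$ and $\rho_0:=\rho(1/2,0)>0$. The linear terms cancel in the gain, leaving $ng_y=H(W_x,E)$ wherever $0<W_x<1$, with

$$H(w,e)=e^2\left[\frac{\rho(\bar y,he/w)}{w}+\frac{\rho(\bar y,-he/(1-w))}{1-w}\right].$$

As $n\to\infty$, the function $H$ converges with all its derivatives to $\rho_0e^2/(w(1-w))$ on compact subsets of $(0,1)\times\mathbb R$.

*The optimum at $x^0$.* Here $E(t)=\sum_ja'_jF(t-z_j)$, where $\sum_j a'_j=0$ and $|a'_j-a_j|\le(k+1)\eta$. Also, $W_{x^0}=(1+o(1))W$ and $1-W_{x^0}=(1+o(1))(1-W)$, uniformly in $t$.

Applying (6) to $E$ and to $E-D$ shows that the second arguments of $\rho$ are $O(h)$ and that $|E-D|=O(\eta)V$, uniformly in $t$. Therefore

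$$ng_y=\rho_0Q+O(\eta)+o(1)$$

uniformly on $\mathbb R$. The same estimate holds in $C^2$ near $\tau$, because $V(\tau)>0$ and $\tau$ is not a knot. For small $\eta$ and large $n$, stability gives a unique maximizer $t_y(x^0)$, close to $\tau$, at which $g_y''<0$.

*Moving the samples.* Fix such an $n$. The gain is continuous in $u\in[0,1]^n$, and $F$ is uniformly continuous. A small change in $x$ therefore changes $g_y$ little, uniformly on $\mathbb R$ and in $C^2$ near $\tau$. By stability and the implicit function theorem, $g_y$ has a unique maximizer $t_y(x)$ for $x$ near $x^0$, and $t_y$ is $C^1$.

For a sample $i$ at site $j$, implicit differentiation gives

$$\frac{\partial t_y}{\partial x_i}(x^0)=\frac{1}{ng_y''(t)}\,\frac d{dt}\Big[f(t-z_j)\big(n^{-1}H_w+h(y_i-\bar y)H_e\big)\Big]\Big|_{t=t_y(x^0)},\tag{7}$$

where the partial derivatives $H_w,H_e$ are evaluated at $(W_{x^0}(t),E(t))$.

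For fixed $y$ and $j$, the right side depends on $i$ only through $y_i$. The coefficient of $y_i$ is a nonzero multiple of $\frac d{dt}[f(t-z_j)H_e]$. For small $\eta$ and large $n$, this derivative is arbitrarily close to $2\rho_0\Delta_j$, so it is nonzero at every sensitive site.

Thus two samples at a sensitive site have equal entries in $\nabla t_y(x^0)$ exactly when their labels agree. The gradient determines the labels at the sensitive sites up to $2^k$ choices. At most $2^{(1-\beta)n+O(1)}$ admissible labelings can share a gradient, so there are $\Omega(2^{\beta n})$ distinct gradients.

Choose one labeling for each gradient, and a vector $\xi$ whose inner products with these gradients are all different. For two chosen labelings, $t_y(x^0+\delta\xi)-t_{y'}(x^0+\delta\xi)$ has nonzero derivative at $\delta=0$. It is therefore nonzero for all small $\delta>0$. There are finitely many pairs, so one $\delta$ works for all of them. Every candidate set for $x^0+\delta\xi$ must contain all these distinct unique maximizers. ∎

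Lemmas 2, 3 and 4 prove Theorem 1(b).

## B PROOF OF THE CLASSIFICATION

**Theorem 2(a).** Apply Lemma 1 with samples $0$ and $R$ and threshold $R/2$, and let $R\to\infty$. Then $u(R/2)\to(1,0)$. For $b\in B$, we have $u(b)\to(F(b),0)$ and $u(R+b)\to(1,F(b))$.

By compactness, $(1,0)$ is a convex combination of $(0,0)$, $(1,1)$ and these limits at the knots. It is a vertex of the unit square, so it equals one of them. Hence $F(b)\in\{0,1\}$ for some $b$. ∎

**Theorem 2(b).** Let $a=\sup\{x:F(x)=0\}$. If $\mathcal AF=0$ off $B$, then for $x<a$ outside $B$,

$$0=\mathcal AF(x)=\int F(x+t)\,\nu(dt).$$

So $\nu((a-x,\infty))=0$. Letting $x\uparrow a$ shows that $\nu$ is carried by $(-\infty,0)$.

Now let $\mathcal A$ be any Lévy operator with such a $\nu$. Put $\Phi(x)=\int_{-\infty}^x(x-s)F(s)\,ds$, so that $\Phi''=F$. For $t<0$, the integrand in $\mathcal A\Phi(x)$ is $O((1+x^2)\omega(t))$, and it vanishes when $x<a$. Hence $G=\mathcal A\Phi$ is well defined, continuous, and zero on $(-\infty,a)$. Fubini's theorem gives

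$$\tilde G(\theta)=\psi(\theta)\tilde\Phi(\theta)=\psi(\theta)\tilde f(\theta)/\theta^3.$$

On a compact interval disjoint from $B$, the first two $x$-derivatives of the integrand are $O(\omega(t))$. So $G''=\mathcal AF$ off $B$. Therefore $\mathcal AF=0$ off $B$ if and only if $G(x)=\sum_{b\in B}c_b\max(x-b,0)$ for some $c_b$. By uniqueness of Laplace transforms, this is equivalent to (2). ∎

**Theorem 2(c).** A tilted step function satisfies $F''-\lambda F'=0$ off $B$, so it is a Lévy kernel.

Conversely, let a Lévy kernel have compact support. The first paragraph of the preceding proof and its reflection give $\nu=0$. Then $\sigma>0$ and $\sigma f'+\gamma f=0$ off $B$, so $f$ is a tilted step function.

A symmetric Lévy kernel has compact support by (a), and a piecewise-polynomial kernel has compact support by integrability. In either case $f$ is a tilted step function, and symmetry or polynomiality forces $\lambda=0$. ∎

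**Theorem 2(d).** On $[0,\infty)$ we have $F(x)=\int(1-e^{-\lambda x})\,m(d\lambda)$ for a probability measure $m$ on $(0,\infty)$. The kernel is regular with $B=\{0\}$, and $F$ is a Bernstein function.

Kyprianou & Rivero (2008, Corollary 2) show that every nonzero Bernstein function is a scale function. That is, its Laplace transform is $1/\psi(\theta)$ for $\theta>0$, where $\psi$ has the form (3) with $\nu$ carried by $(-\infty,0)$, possibly with $\sigma$ and $\nu$ both zero. Thus $\psi\tilde f=\theta$. If $\sigma$ and $\nu$ were both zero, $\tilde f$ would be constant, which is false. So (b) applies. ∎

**Theorem 3.** Let $f$ be a tilted step function, and cut the cell at its knots. On each piece, the vector of left masses has derivative $e^{\lambda t}$ times a fixed vector, so it moves monotonically along a segment. The gain is convex in this vector, so its maximum on the piece occurs at an end. The gain is zero at the two ends of the cell. A positive maximum is therefore attained at a knot.

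Suppose $f$ is not a tilted step function. Off $B$, we have $f'=0$ wherever $f=0$, since $f\ge0$. As $f'=\lambda f$ fails for every $\lambda$, there are $p_1,p_2\notin B$ at which $f>0$ and $f'/f$ takes different values. Take samples $-p_1$ and $-p_2$ with labels $0$ and $1$. Then $0$ is not a knot, and the ratio of the two class densities is nonconstant on every neighborhood of $0$.

On any cell with $0$ in its interior, some threshold therefore gives the children different means. By strict concavity, that threshold has positive gain. Follow the cells containing $0$. As long as the splits are at knots, $0$ stays in the interior, growth continues, and each split removes a knot from the interior of the cell. There are at most $2|B|$ knots, so a split at a non-knot occurs at depth at most $2|B|$. ∎

## C PROOF OF THE BOUND FOR LOG-CONCAVE KERNELS

By Lemma 4, it suffices to find a sharp design whose sites are all sensitive.

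Let $f$ be positive exactly on $(-T,T)$, where $T\le\infty$. The function $\log f$ is concave and tends to $-\infty$ at $-T$. So there are $\lambda>0$ and $c\in(-T,0)$ with

$$f(x')\le e^{-\lambda(x-x')}f(x)\qquad(x'\le x\le c).\tag{8}$$

Choose $0<\eta<\lambda/2$ such that $\eta\min(1,2t)<\tanh(\lambda t)$ for all $t>0$. Move $c$ toward $-T$ until $f\le\eta$ and $F\le\eta$ on $(-\infty,c]$. Then choose $z\in(0,T)$ with $\pm z\notin B$ and $4F(-z)<F(c)$.

Take sites $-z,z$, with equal weights and coefficients $1,-1$. Put

$$s(t)=F(t-z)+F(-t-z),\qquad r(t)=F(t-z)-F(-t-z).$$

By symmetry, $D=1-s$ and $V=(1-r^2)/4$, and both are even. For $t\ge0$ we have $0\le r\le s\le1$. Hence, wherever $V>0$,

$$Q/4=\frac{(1-s)^2}{1-r^2}\le1-s,\qquad\text{while}\qquad Q(0)/4\ge1-4F(-z).$$

Suppose $t>0$ maximizes $Q$. Then $F(t-z)\le s(t)\le4F(-z)<F(c)$, so $-T<t-z<c$. In particular $r'(t)=f(t-z)+f(-t-z)>0$. Since $F$ is $C^1$, we have $Q'(t)=0$, which gives

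$$\frac{s'(t)}{r'(t)}=\frac{r(1-s)}{1-r^2}\le r\le\eta\min(1,2t).$$

But (8) gives

$$\frac{s'(t)}{r'(t)}=\frac{f(t-z)-f(-t-z)}{f(t-z)+f(-t-z)}\ge\tanh(\lambda t),$$

a contradiction. So $0$ is the only maximizer.

By (8), $f'(-z)\ge\lambda f(-z)>0$. Therefore

$$(\log Q)''(0)=-\frac{4f'(-z)}{1-s(0)}+8f(-z)^2\le4f(-z)(2\eta-\lambda)<0,$$

and the design is sharp. Since $D/V$ is even, $\Delta_j=f'(-z_j)D(0)/V(0)\ne0$ at both sites. Lemma 4 with $\beta=1$ proves Theorem 4. ∎

## D PROOF OF THE APPROXIMATION BOUNDS

The kernel has compact support, and we let $B$ contain all endpoints of its pieces. For squared error, the gain is $g_y=E_y^2/V$, where now

$$E_y(t)=\frac1n\sum_i(y_i-\bar y)F(t-x_i),\qquad V=W_x(1-W_x).$$

The gain is zero where $V=0$. All constants below depend only on $f$.

**Upper bound.** The gain vanishes outside the extreme knots. It suffices to place $O(\varepsilon^{-1/2})$ candidates in each closed interval $I$ between consecutive knots.

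On $I$, the function $W_x$ is a monotone polynomial with values in $[0,1]$. So either $V\equiv0$, and there is nothing to do, or $V>0$ in the interior. In the second case, the functions $E_y/\sqrt V$ extend continuously to $I$. They form a vector space of dimension $m\le\deg f+2$, and we may assume $m\ge1$.

Give this space the supremum norm. By Auerbach's lemma, it has a basis $e_1,\dots,e_m$ of unit vectors such that every $e=\sum_l\alpha_le_l$ satisfies $|\alpha_l|\le\|e\|$.

Cut $I$ at the zeros of those functions among $e_l'$, $e_l'\pm e_k'$ and $e_l''e_k'-e_l'e_k''$ that are not identically zero. Each is a polynomial of bounded degree divided by a power of $\sqrt V$, so there are $O(1)$ pieces. If all $e_l$ are constant on a piece, one candidate suffices there. Otherwise, for some $k$, the interior of the piece has these two properties:

- $e_k$ is strictly monotone, with values in $[-1,1]$.
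- Every slope $e_l'/e_k'$ is monotone, with values in $[-1,1]$.

Place $O(1/\delta)$ candidates in the piece, including its ends, so that each of these monotone functions varies by at most $\delta$ between consecutive candidates.

For consecutive candidates $t_1\le t\le t_2$, write $e_k(t)=\theta e_k(t_1)+(1-\theta)e_k(t_2)$ with $\theta\in[0,1]$. As a function of $e_k$, each $e_l$ has slope varying by at most $\delta$ over an interval of length at most $\delta$. So $e_l(t)$ is within $\delta^2$ of $\theta e_l(t_1)+(1-\theta)e_l(t_2)$. For every $e$ in the space, it follows that

$$|e(t)|\le\max(|e(t_1)|,|e(t_2)|)+m\delta^2\|e\|.$$

Take $\delta^2=\varepsilon/(2m)$. Then some candidate has $e^2\ge(1-\varepsilon/2)^2\|e\|^2\ge(1-\varepsilon)\|e\|^2$, as required.

**Lower bound.** By Theorem 2(c) and Lemma 2, there is a peak $D_0$. Since $f$ is not constant off $B$, there is also $D_*\in\mathcal D$ with $D_*'(0)\ne0$. Write $D_s=D_0+sD_*$, using a common set of $k$ sites. Let $J$ be a bounded open interval containing $0$ and the supports of the kernels at these sites.

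Place $\lfloor n/k\rfloor$ translated copies of the sites so that their copies of $J$ are disjoint. Put the remaining samples far to the right.

Consider a copy in the middle half, and translate it back to its original position. Give its samples the coefficients of $D_s$ as targets, and give all other samples target zero. Then $\bar y=0$, and the gain is a positive multiple of

$$G_s=D_s^2\,V(0)/V,$$

which vanishes outside $J$.

On $J$, the function $W_x$ is a constant plus $n^{-1}\sum_{j\le k}F(t-z_j)$, and it lies in $[1/5,4/5]$ for large $n$. So $G_s\to D_s^2$ as $n\to\infty$, uniformly on $\mathbb R$ and in $C^2$ near $0$. The convergence is uniform in the copy and in $s\in[0,1]$.

Since $D_0^2$ has a sharp maximum at $0$, there are constants $s_0,c,\delta>0$, with $[-\delta,\delta]\subset J$, such that for large $n$ and all $s\in[0,s_0]$,

$$G_s''\le-c\ \text{ on }[-\delta,\delta],\qquad G_s\le(1-c)\max G_s\ \text{ outside }(-\delta,\delta).$$

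The maximizer $t_s$ is therefore unique and continuous in $s$. As $n\to\infty$, the point $t_0$ tends to $0$. The point $t_{s_0}$ tends to the maximizer of $D_{s_0}^2$, which is not $0$ because $D_{s_0}'(0)\ne0$. Hence the points $t_s$ cover an interval whose length is bounded below by a positive constant.

For $\varepsilon<c$, a threshold achieving a fraction $1-\varepsilon$ of the best gain lies in $(-\delta,\delta)$ and within $O(\sqrt\varepsilon)$ of $t_s$. This copy of $J$ must therefore contain $\Omega(\varepsilon^{-1/2})$ candidates. Summing over the $\Omega(n)$ disjoint copies in the middle half proves Theorem 5. ∎
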